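\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\be{\boldsymbol{\eta}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Bit Complexity of Deterministic Distributed Optimization:
A $\sqrt{\kappa}$ Lower Bound in High Dimension and
Near-Optimality of Log-Scale Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ nodes minimizes the average of private, smooth, strongly
convex costs on $\R^p$ with condition number $\kappa$. We prove that every
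deterministic protocol needs $\Omega(np\sqrt{\kappa}\log(1/\eps))$ bits,
counted over all links, to reach a normalized optimality gap $\eps$. This
holds when $\kappa$ exceeds an absolute constant, $\eps\le\kappa^{-2}$, and
$p\ge C(n/\eps)^3$. The hard costs are quadratic, the network may be fixed or
switching, and encoders, interaction and local computation are unrestricted.
We also give a proximal method with log-scale quantized messages. It meets the
bound within a constant factor on fixed undirected networks whose balls grow at
least quadratically, including complete graphs, exponential graphs and square
grids. On any fixed connected undirected network it is within a factor
logarithmic in the diameter. For deterministic protocols in this regime, the
results close the gap in $\kappa$ left by Tsitsiklis and Luo in 1987.
\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
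Coarse number formats and sparse or low-rank updates shorten each message, but
they can increase the number of iterations. This paper bounds what they can
save in total. For large, ill-conditioned problems, a few bits per coordinate
over about $\sqrt\kappa$ iterations per digit of accuracy is the best
worst-case guarantee that a deterministic design can offer. Log-scale
quantization reaches it on common networks if nodes encode changes in their
variables and carry rounding errors forward. The statements concern orders of
growth. They do not exclude savings from randomization or from special data.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a model on data held by many machines is often
limited by the traffic between them, and quantization is the usual remedy.
Doostmohammadian, Qureshi, Khalesi, Rabiee and Khan \cite{src} study gradient
tracking with log-scale quantized links. Their experiments favour log-scale over
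uniform quantization, and structured over ad-hoc networks. They ask for a
theoretical comparison that covers general distributed methods. Such a
comparison needs a benchmark: the fewest bits with which \emph{any} quantizer
and \emph{any} algorithm can reach a given optimality gap.

Tsitsiklis and Luo \cite{TL} posed this problem for two nodes and deterministic
protocols. Their lower bound has order $p\log(1/\eps)$, the cost of writing down
the answer. Their quantized gradient method comes close to it for fixed $\kappa$,
but loses a factor polynomial in $\kappa$. Korhonen and Alistarh \cite{KA}
extended the lower bound to order $np\log(1/\eps)$ for $n$ nodes, also for
randomized protocols. Linear convergence with finitely many bits per iteration
is now available in many forms \cite{Mag}, including \textbf{Q-DGT} \cite{Xiong}
and \textbf{ANQ} \cite{ANQ}. For a single worker, \textbf{DQ-AGD} \cite{LKH}
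retains acceleration. All these guarantees are polynomial in $\kappa$.

Lower bounds containing $\sqrt\kappa$ are known under restrictions. Those of
\cite{AS,Scaman} count rounds of methods whose iterates lie in prescribed
spans. Those of \cite{HHY} restrict the updates and let an adversary choose the
compressor. The recent bandwidth bounds of \cite{Tyurin}, for stochastic
nonconvex problems, also restrict updates and compressors. Bounds of order
$p^2$ hold for exact linear algebra without control of the conditioning
\cite{VWW}, and for rank estimation \cite{ZWJ}. To our knowledge, no lower bound
polynomial in $\kappa$ was known for unrestricted interactive protocols. One
obstacle is that solutions have short certificates. A point and the rounded
local gradients at that point take $O(np\log(\kappa/\eps))$ bits, so fooling-set
and volume arguments cannot prove more.

This paper makes three contributions. (i) We prove that deterministic protocols
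need $\Omega(np\sqrt\kappa\log(1/\eps))$ bits for $\kappa\ge\kappa_0$,
$\eps\le\kappa^{-2}$ and $p\ge C(n/\eps)^3$ (Theorem~\ref{thm_low}). Thus the
number of nodes, the dimension and the accelerated iteration count multiply.
(ii) We give a log-scale quantized proximal method for strongly convex local
costs on fixed undirected networks, which has the same dependence on $p$,
$\kappa$ and $\eps$ in that regime (Theorem~\ref{thm_up}). (iii) We deduce that,
in the same setting, the topology changes the optimal bit count by at most a
logarithm of the diameter, and by only a constant between exponential graphs and
square grids (Corollary~\ref{cor_main}).

Section~\ref{sec_prob} fixes the model. Section~\ref{sec_main} contains the
algorithm and both proofs. Section~\ref{sec_ex} treats particular networks, and
Section~\ref{sec_con} concludes.

\section{Assumptions, Terminology, and Problem Statement}\label{sec_prob}
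There are $n\ge2$ nodes, and only node $i$ knows $f_i:\R^p\to\R$. The goal is a
point $\hat{\mb x}$ with
\begin{align}\label{eq_goal}
F(\hat{\mb x})-\min F\le\eps,\qquad F=\frac1n\sum_{i=1}^nf_i .
\end{align}
We write $\mb x^*$ for the minimizer of $F$. The letters $C,C_0,C_1$ and $c_0$
denote positive absolute constants, and $C$ may change between occurrences.

\begin{ass}\label{ass_f}
Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies
$f_i(\mb 0)-\min f_i\le1$. The numbers $n,p,\mu,L,\eps$ are known to all nodes.
\end{ass}
Rescaling $\mb x$ shows that $\mu$ and $L$ matter only through $\kappa=L/\mu$.

An execution is a sequence of one-bit transmissions, each from one node to one
neighbour. Its \emph{transcript} is the string of all these bits. The \emph{view}
of a node is the ordered list of the bits it has sent or received, each marked
as sent or received.

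\begin{ass}\label{ass_p}
The protocol is deterministic. The transcript so far determines the next sender
and receiver, or that the execution stops. Each bit is a function of the sender's
cost and view. Node $1$ can tell from its view when its part is over, and it then
computes $\hat{\mb x}$ from its cost and view. These functions are measurable on
quadratic costs and otherwise arbitrary.
\end{ass}
This covers every method with a known, possibly switching, link schedule and
nonempty prefix-free messages. Information carried by silence or by an adaptive
choice of address must be encoded in bits. A broadcast is charged once per
receiver. We write $\mc B$ for the least worst-case number of bits with which a
protocol guarantees \eqref{eq_goal} on a given network.

For a level $\rho\in(0,1]$ and a threshold $\tau>0$, the log-scale quantizer is
$q(z)=0$ for $|z|<\tau$, and otherwise
\begin{align}\label{eq_q}
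q(z)=\operatorname{sgn}(z)\,\tau
\exp\Big(\rho\Big[\frac{\ln(|z|/\tau)}{\rho}\Big]\Big),
\end{align}
where $[\cdot]$ rounds to the nearest integer. This is the quantizer of
\cite{src} with a scale and a dead zone. Its error is at most $\rho|z|+\tau$. Its
value is indexed by an integer of magnitude at most $2+|z|/(\rho\tau)$. An integer
$l$ has a prefix-free code of length at most $C\ln(2+|l|)$ \cite{Elias}. Applying
$q$ to each coordinate and using Jensen's inequality gives, for $\mb m\in\R^p$,
\begin{align}
\|q(\mb m)-\mb m\|&\le\rho\|\mb m\|+\tau\sqrt p,\label{eq_qerr}\\
\operatorname{bits}(q(\mb m))&\le
Cp\ln\Big(2+\frac{\|\mb m\|}{\rho\tau\sqrt p}\Big).\label{eq_qbits}
\end{align}

\subsection{Effect of Network Structure and Quantization}
The lower bound lets every pair of nodes communicate and places no condition on
the quantizer. The upper bound uses a spanning tree of a fixed connected
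undirected graph, rooted at node $1$. Let $\mc T_i$ be the subtree at $i$, and
let $n_i=|\mc T_i|$. Let $h_i$ be the number of nodes on a longest downward path
from $i$. Rounding errors accumulate along such paths, so we use finer levels
where $h_i$ is large. The resulting cost is governed by
\begin{align}
\Lambda=\sum_{i=1}^n\log_2(1+h_i)\ \ge\ n .
\end{align}
In a graph of diameter $D$, a breadth-first tree has $\Lambda\le n\log_2(2+D)$.

\section{Quantized Optimization over Networks: Algorithm and Main Results}
\label{sec_main}
\subsection{Algorithm}
Scale $\mb x$ so that $L=\sqrt\kappa$ and $\mu=1/\sqrt\kappa$. Let
$\prox_i(\mb w)$ minimize $f_i(\mb x)+\frac12\|\mb x-\mb w\|^2$. Put
\[
\lambda=1-\frac1{4\sqrt\kappa},\qquad \Delta_t=4\kappa^{1/4}\lambda^{t/2},
\]
and set $\theta_1=1$ and $\theta_i=h_i^{-2}$ for $i\ne1$. Let $Q_i^t$ be the
quantizer \eqref{eq_q} with level $\rho\theta_i$ and threshold
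$\theta_in_i\Delta_t/\sqrt p$.

Algorithm~\ref{alg} is Douglas--Rachford splitting \cite{LM}, whose $\sqrt\kappa$
rate is known \cite{GB}. Its averages are tracked with differential coding
\cite{Mag} and error feedback \cite{SCJ}, two devices also combined in
\cite{EControl}. The variable $\mb y_i$ tracks a subtree sum, and $\be_i$ stores
the last rounding error.

\begin{algorithm}
\caption{Log-scale quantized splitting at node $i$.}\label{alg}
\textbf{Data:} $f_i$, the tree, $\rho$, $T$\;
\textbf{Initialization:} $\mb w_i^0=\be_i^0=\mb y_i^{-1}=\mb 0$\;
\For{$t=0,\dots,T-1$}{
$\mb a_i^t\leftarrow2\prox_i(\mb w_i^t)-\mb w_i^t$\;
recover $\mb y_l^t$ from the message of each child $l$\;
$\mb m_i^t\leftarrow\mb a_i^t+\sum_{l\text{ child}}\mb y_l^t+\be_i^t-\mb y_i^{t-1}$\;
$\mb y_i^t\leftarrow\mb y_i^{t-1}+Q_i^t(\mb m_i^t)$\;
$\be_i^{t+1}\leftarrow\mb m_i^t-Q_i^t(\mb m_i^t)$\;
send $Q_i^t(\mb m_i^t)$ to the parent (the root's message is relayed down the
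tree to all nodes)\;
$\mb w_i^{t+1}\leftarrow\frac12(\mb w_i^t-\mb a_i^t)+\frac1n\mb y_1^t$\;
}
\textbf{Return:} $\hat{\mb x}=\frac1n\mb y_1^{T-1}$\;
\end{algorithm}

\subsection{Proof of Convergence}
\begin{lem}\label{lem_refl}
Let $\mb a=2\prox_i(\mb w)-\mb w$ and $\mb a'=2\prox_i(\mb w')-\mb w'$. Then
$\|\mb a-\mb a'\|^2\le(1-\kappa^{-1/2})\|\mb w-\mb w'\|^2$.
\end{lem}
\begin{proof}
Let $\mb u$ be the difference of the proximal points, and $\mb g$ the difference
of the gradients there. Then $\mb w-\mb w'=\mb u+\mb g$ and
$\mb a-\mb a'=\mb u-\mb g$. Strong convexity and cocoercivity give
\[
4\langle\mb u,\mb g\rangle\ge\frac{2}{\sqrt\kappa}(\|\mb u\|^2+\|\mb g\|^2)
\ge\frac{\|\mb u+\mb g\|^2}{\sqrt\kappa}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm_up}
Let Assumption~\ref{ass_f} hold on a fixed connected undirected network, with any
$p\ge1$, $\kappa\ge1$ and $0<\eps\le\frac12$. For a small absolute constant $\rho$
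and some $T=O(\sqrt\kappa\ln(\kappa/\eps))$, Algorithm~\ref{alg} gives every node
a point satisfying \eqref{eq_goal}. It transmits at most
$C\Lambda p\sqrt\kappa\ln(\kappa/\eps)$ bits.
\end{thm}
\begin{proof}
For stacked vectors use $\|\mb w\|^2=\frac1n\sum_i\|\mb w_i\|^2$, and let a bar
denote the average over nodes. Put $E_t=\frac1n\sum_i\|\be_i^t\|$ and
$\mb a^{-1}=\be^{-1}=\mb 0$.

\emph{Tracking.} Induction from the leaves gives
\begin{align}\label{eq_track}
\mb y_i^t=\sum_{l\in\mc T_i}(\mb a_l^t+\be_l^t-\be_l^{t+1}).
\end{align}
Since $\mb m_i^t=\mb y_i^t-\mb y_i^{t-1}+\be_i^{t+1}$, we obtain
$\|\mb m_i^t\|\le\sum_{l\in\mc T_i}\alpha_l^t$, where
\[
\alpha_l^t=\|\mb a_l^t-\mb a_l^{t-1}\|+\|\be_l^{t-1}\|+2\|\be_l^t\|+\|\be_l^{t+1}\|.
\]
The nodes on a path to the root have distinct heights. Hence
$\sum_{i:\,l\in\mc T_i}\theta_i\le1+\pi^2/6<3$ for each $l$. With
\eqref{eq_qerr}, this gives
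\begin{align}\label{eq_E}
\sum_i\theta_i\|\mb m_i^t\|\le3n\bar\alpha^t,\qquad
E_{t+1}\le3\rho\bar\alpha^t+3\Delta_t .
\end{align}

\emph{Descent.} Put $\mb w_i^*=\mb x^*+\nabla f_i(\mb x^*)$. The corresponding
value of $\mb a_i$ is $\mb a_i^*=\mb x^*-\nabla f_i(\mb x^*)$. Thus
$\bar{\mb a}^*=\mb x^*$ and $2\bar{\mb a}^*-\mb a_i^*=\mb w_i^*$.
Assumption~\ref{ass_f} gives $\|\mb x^*\|^2\le2/\mu$ and
$\frac1n\sum_i\|\nabla f_i(\mb x^*)\|^2\le2L$. Therefore
$\|\mb w^*\|=\|\mb a^*\|\le\Delta_0/2$, and $\|\mb a^0\|\le\Delta_0$ by
Lemma~\ref{lem_refl}.

Let $\mb r_i^t=2\bar{\mb a}^t-\mb a_i^t-\mb w_i^t$. The map
$(\mb a_i)\mapsto(2\bar{\mb a}-\mb a_i)$ is an isometry, so Lemma~\ref{lem_refl}
implies
\[
2\langle\mb r^t,\mb w^t-\mb w^*\rangle
\le-\|\mb r^t\|^2-\kappa^{-1/2}\|\mb w^t-\mb w^*\|^2 .
\]
By \eqref{eq_track}, the vectors $\tilde{\mb w}_i^t=\mb w_i^t+\bar\be^t$ satisfy
$\tilde{\mb w}^{t+1}=\tilde{\mb w}^t+\frac12\mb r^t$. Put
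$V_t=\|\tilde{\mb w}^t-\mb w^*\|^2$. Expand $V_{t+1}$, and use
$\|\mb r^t\|E_t\le\frac18\|\mb r^t\|^2+2E_t^2$ and
$\|\mb w^t-\mb w^*\|^2\ge\frac12V_t-E_t^2$. The result is
\begin{align}\label{eq_V}
V_{t+1}\le\lambda V_t-\tfrac18\|\mb r^t\|^2+\tfrac52E_t^2 .
\end{align}

\emph{Combining the estimates.} Define
\[
\mc E=\sum_{t=0}^{T}\frac{E_t^2}{\Delta_t^2},\qquad
\mc A=\sum_{t=0}^{T-1}\frac{(\bar\alpha^t)^2}{\Delta_t^2}.
\]
Divide \eqref{eq_V} by $\Delta_{t+1}^2$ and sum. As $\lambda\ge\frac34$, every
$t\le T$ satisfies
\begin{align}\label{eq_sum}
\frac{V_t}{\Delta_t^2}+\frac18\sum_{l<t}\frac{\|\mb r^l\|^2}{\Delta_{l+1}^2}
\le1+4\mc E .
\end{align}
We have $\bar\alpha^0\le\Delta_0+E_1$. For $t\ge1$, Lemma~\ref{lem_refl} gives
\[
\bar\alpha^t\le\tfrac12\|\mb r^{t-1}\|+2E_{t-1}+3E_t+E_{t+1}.
\]
Thus $\mc A\le C_1(1+\mc E)$, with $C_1$ independent of $\rho$. By \eqref{eq_E},
$\mc E\le24(\rho^2\mc A+T)$. Fix $\rho\le1$ with $48\rho^2C_1\le1$. Then
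$\mc A,\mc E\le CT$.

By \eqref{eq_track} and Lemma~\ref{lem_refl},
$\|\hat{\mb x}-\mb x^*\|\le\sqrt{V_{T-1}}+2E_{T-1}+E_T$. So \eqref{eq_sum} gives
$F(\hat{\mb x})-\min F\le C\kappa T\lambda^T$. This is at most $\eps$ for some
$T=O(\sqrt\kappa\ln(\kappa/\eps))$.

\emph{Bits.} By \eqref{eq_qbits}, the message of node $i$ has length at most
\[
Cp\Big(1+\ln\frac1{\theta_i}+\frac{\theta_i\|\mb m_i^t\|}{n_i\Delta_t}\Big).
\]
The root's message crosses $n-1$ links, and each other message crosses one. By
\eqref{eq_E}, iteration $t$ costs at most $Cp(\Lambda+n\bar\alpha^t/\Delta_t)$
bits. Finally, $\sum_t\bar\alpha^t/\Delta_t\le\sqrt{T\mc A}\le CT$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{thm}\label{thm_low}
There are absolute constants $c_0,C_0,\kappa_0$ such that the following holds. Let
$n\ge2$, $\kappa\ge\kappa_0$, $0<\eps\le\kappa^{-2}$ and $p\ge C_0(n/\eps)^3$.
Consider any protocol satisfying Assumption~\ref{ass_p} that guarantees
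\eqref{eq_goal} for all quadratic costs satisfying Assumption~\ref{ass_f}. On some
such input it transmits at least
\[
c_0\,np\sqrt\kappa\,\ln(1/\eps)
\]
bits. This remains true if all pairs of nodes are linked and relay nodes without
costs are added.
\end{thm}

In the proof, the nodes start with the same random matrix. After every $nd$ bits,
where $d=\lfloor p/2\rfloor$, most nodes have seen too little to determine a given
column. We then change their inputs without changing their views. Each change adds
one link to a path hidden in $F$. The link leads to a column about which the
protocol has learned almost nothing, so the step can be repeated.

The path is Nesterov's hard function \cite{Nes}, built by a resisting adversary
\cite{NY}. Placing each link at the less active nodes follows \cite{WS}. Tracking
what a protocol knows about each block is in the spirit of the simulation theorems
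of \cite{RM,LoM}.

Notation in this subsection is independent of the previous one. Entropies are in
nats. Set
\begin{gather*}
\sigma=2^{14},\quad \kappa_0=1800\sigma^2,\quad \nu=\frac9\kappa,\quad
g_0=\frac1{200\sigma^2},\\
\gamma=\sqrt{\frac{\nu}{g_0}}\le1,\quad
k=\Big\lceil\frac{\ln(1/\eps)}{8\gamma}\Big\rceil,\quad
s=\frac{\nu\sqrt\eps}{3\sqrt k}.
\end{gather*}
Then $k\le\sqrt\kappa\ln(1/\eps)\le d/2$ when $C_0$ is large.

\subsubsection{The hard costs}
For $A\in\R^{d\times d}$ with operator norm $\|A\|\le1$, and $y,z\in\R^d$, let
\begin{align}\label{eq_hard}
f_A(y,z)=\nu^{-1}\|y-Az\|^2+\|z-e_1\|^2 .
\end{align}
If $p$ is odd, add the square of the remaining coordinate. We have
$f_A(0)-\min f_A=1$. Also
$\|y\|^2+\|z\|^2\le2\|y-Az\|^2+3\|z\|^2$, so the Hessian has its spectrum in
$[2/3,6/\nu]$. Thus Assumption~\ref{ass_f} holds with condition number $\kappa$.

For any matrices $\mb A=(A_1,\dots,A_n)$ with mean $\bar A$, define
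\begin{align*}
K(\mb A)&=\frac1n\sum_i(A_i-\bar A)^\top(A_i-\bar A),\\
z(\mb A)&=(I+K(\mb A)/\nu)^{-1}e_1 .
\end{align*}

\begin{lem}\label{lem_out}
Suppose $\|A_i\|\le1$ and $\|A_i-A_i'\|\le s\sqrt k$ for all $i$. If
$(\hat y,\hat z)$ satisfies \eqref{eq_goal} for the costs $f_{A_i}$, then
$\|\hat z-z(\mb A')\|\le2\sqrt\eps$.
\end{lem}
\begin{proof}
Minimizing $F$ over $y$ leaves $z^\top K(\mb A)z/\nu+\|z-e_1\|^2$. Hence
$\|\hat z-z(\mb A)\|\le\sqrt\eps$. Write $K(\mb A)=M^\top M$, where $M$ stacks the
matrices $(A_i-\bar A)/\sqrt n$, and define $M'$ likewise. Then $\|M\|\le1$ and
$\|M-M'\|\le s\sqrt k\le1$. So $\|K(\mb A)-K(\mb A')\|\le3s\sqrt k=\nu\sqrt\eps$.
The resolvent identity gives $\|z(\mb A)-z(\mb A')\|\le\sqrt\eps$.
\end{proof}

\begin{lem}\label{lem_path}
Let $c_1=1,c_2,\dots,c_{k+1}$ be distinct indices, and let
\[
K=\sum_{j=1}^kg_j(e_{c_j}-e_{c_{j+1}})(e_{c_j}-e_{c_{j+1}})^\top,\quad g_j\ge g_0 .
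\]
Then coordinate $c_{k+1}$ of $(I+K/\nu)^{-1}e_1$ exceeds $4\sqrt\eps$.
\end{lem}
\begin{proof}
Write $z_j$ for coordinate $c_j$, and put $t_j=\sum_{l\ge j}z_l$. Summing rows of
the linear system gives $t_1=1$ and $z_j=z_{j+1}+(\nu/g_j)t_{j+1}$. Hence all $z_j$
are positive. For $M_j=\max(z_j,\gamma t_j)$, the recursion gives
$M_j\le(1+\gamma+\gamma^2)M_{j+1}\le e^{2\gamma}M_{j+1}$. Since $M_1\ge\gamma$ and
$M_{k+1}=z_{k+1}$,
\[
z_{k+1}\ge\gamma e^{-2\gamma k}\ge\gamma e^{-2}\eps^{1/4}.
\]
It remains to note that $\gamma\ge40\sigma/\sqrt\kappa\ge40\sigma\eps^{1/4}$.
\end{proof}

\subsubsection{A short message affects few noisy columns}
Let $Z$ have independent columns $Z_b$, and let $S$ be a discrete random variable
of finite entropy. With $Z_{-b}$ denoting the other columns, define
\[
\Inf_b(S,Z)=I(Z_b;S\mid Z_{-b})=I(Z_b;S,Z_{-b}).
\]
A checksum can make this large for every $b$ at once. A little noise prevents that,
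as it does for influences of Boolean functions \cite{OD}.

\begin{lem}\label{lem_inf}
Let $Z$ have i.i.d.\ $\mc N(0,a^2)$ entries. Let $Z'=Z+sN$, where $N$ is standard
Gaussian and independent of $(Z,S)$. Then $\Inf_b(S,Z')\le\Inf_b(S,Z)$ for every
$b$, and
\[
\sum_b\Inf_b(S,Z')\le(a/s)^2H(S).
\]
\end{lem}
\begin{proof}
The first claim is data processing. For the second, put $v=a^2+s^2$. Given
$Z'=z$, the matrix $Z$ has the law of $(a^2/v)z+(as/\sqrt v)G$, with $G$ standard
Gaussian. For a value $o$ of $S$, let $\psi$ be $\P(S=o\mid Z)$ evaluated at this
matrix. Then $\phi_o(z):=\P(S=o\mid Z'=z)=\E\psi$. Differentiating the Gaussian
density gives
\[
\nabla\ln\phi_o=\frac{a}{s\sqrt v}\,m,\qquad m=\frac{\E[G\psi]}{\phi_o}.
\]
Norms here are entrywise Euclidean. By Jensen's inequality and $\psi\le1$,
\[
e^{\|m\|^2}\le\E[\psi e^{\langle m,G\rangle}]/\phi_o\le e^{\|m\|^2/2}/\phi_o .
\]
Thus $\|m\|^2\le2\ln(1/\phi_o)$.

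Let $\Ent\phi=\E\phi\ln\phi-\E\phi\ln\E\phi$. Gross's inequality \cite{Gross}
states that $\Ent\phi\le\frac v2\E[\phi\|\nabla\ln\phi\|^2]$ under $\mc N(0,vI)$.
We have $\Inf_b(S,Z')=\sum_o\E\Ent_b\phi_o$, where $\Ent_b$ integrates over column
$b$ only. Applying the inequality to each column gives
\[
\sum_b\Inf_b(S,Z')\le\frac{a^2}{s^2}\sum_o\E\Big[\phi_o\ln\frac1{\phi_o}\Big].
\]
The last sum is $H(S\mid Z')\le H(S)$.
\end{proof}

\subsubsection{The adversary}
Suppose that a correct protocol always uses at most $knd-d$ bits. When it ends, let
node $1$ also send the $d$ indicators of the events $\hat z_c>2\sqrt\eps$,
$c=1,\dots,d$. The extended protocol uses at most $knd$ bits. We cut its transcript
into $k$ \emph{phases} of $nd$ bits, the last of which may be short or empty.

We describe a node's input by a matrix $X=(X^+,X^-)\in\R^{d\times2d}$, with columns
labelled $c^+$ and $c^-$. Put
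\[
A(X)=\frac{X^++X^-}{5\sigma\sqrt d}.
\]
The node uses the cost $f_{A(X)}$ if $\|A(X)\|\le1$, and \eqref{eq_hard} with $A=0$
otherwise. The hidden path will enter index $c$ through column $c^-$ and leave it
through column $c^+$.

Let $Z^0\in\R^{d\times2d}$ have i.i.d.\ $\mc N(0,\sigma^2)$ entries, and give every
node the input $X_i^0=Z^0$. Let $c_1=1$, and let the record $S_0$ be empty. Step
$j=1,\dots,k$ produces new inputs $X_i^j$ and vectors $v_{j,i}\in\mathbb Z^d$. We
write $\tilde v_{j,i}=nv_{j,i}-\sum_lv_{j,l}$.
\begin{enumerate}
\item Run the protocol on $(X_i^{j-1})_i$. Let $\Pi_j$ be phase $j$ of the
transcript, and $\pi_i$ the part of node $i$'s view in that phase. Put
$S_j^-=(S_{j-1},\Pi_j)$.
\item Put $Z^j=Z^{j-1}+sN^j$, with $N^j$ a fresh standard Gaussian matrix.
\item Choose $c_{j+1}\notin\{c_1,\dots,c_j\}$ to minimize
\[
\Inf_{c^+}(S_j^-,Z^j)+\Inf_{c^-}(S_j^-,Z^j).
\]
This index is not random.
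\item Put $\omega_j=e_{c_j^+}-e_{c_{j+1}^-}\in\R^{2d}$. Let $u\in\mathbb Z^d$ be the
coordinatewise floor of column $c_j^+$ of $Z^j$. Define
\begin{gather*}
R=Z^j-u\omega_j^\top,\qquad \xi_i=(\langle u,\tilde v_{h,i}\rangle)_{h<j},\\
G_i=(R,S_{j-1},\pi_i,\xi_i).
\end{gather*}
\item Given everything so far, and independently for each $i$, draw $(u_i,X_i^j)$
from the conditional law of $(u,X_i^{j-1})$ given $G_i$. Put $v_{j,i}=u_i-u$ and
$S_j=(S_j^-,v_{j,1},\dots,v_{j,n})$.
\end{enumerate}
By construction,
\begin{align}\label{eq_law}
(G_i,u_i,X_i^j)\overset{\rm law}{=}(G_i,u,X_i^{j-1}).
\end{align}
We compare the actual inputs with the idealized inputs
\[
Y_i^j=Z^j+\sum_{h\le j}v_{h,i}\omega_h^\top .
\]

\begin{lem}\label{lem_inv}
For each $j\le k$:
\begin{enumerate}
\item[(a)] almost surely, the inputs $(X_i^j)_i$ produce the phases
$\Pi_1,\dots,\Pi_j$;
\item[(b)] $X_i^j$ has i.i.d.\ $\mc N(0,\sigma^2)$ entries, and $Y_i^j-X_i^j$ has
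i.i.d.\ $\mc N(0,js^2)$ entries;
\item[(c)] almost surely, the matrix $K$ of $(A(Y_i^j))_i$ equals
\[
\sum_{h\le j}g_h(e_{c_h}-e_{c_{h+1}})(e_{c_h}-e_{c_{h+1}})^\top,
\]
where $g_h=\sum_{i,l}\|v_{h,i}-v_{h,l}\|^2/(50\sigma^2n^2d)$;
\item[(d)] $H(S_j)\le Cknd$, and $H(\xi_i)\le Ck\ln(nd)$ in step $j$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Call an input consistent with a view if it reproduces each sent bit of that view
from the preceding entries. The view of node $i$ through phase $j$ is a function of
$G_i$. By induction, $X_i^{j-1}$ is consistent with it. By \eqref{eq_law}, so is
$X_i^j$. When every input is consistent with its view, induction on the bits shows
that the transcript is reproduced.

(b) The first claim follows from \eqref{eq_law}. For the second, write
\[
Y_i^j-X_i^j=R+u_i\omega_j^\top+\sum_{h<j}v_{h,i}\omega_h^\top-X_i^j .
\]
By \eqref{eq_law}, this has the law of $Y_i^{j-1}-X_i^{j-1}+sN^j$, in which $N^j$ is
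independent of the other terms.

(c) The variable $G_i$ contains $\xi_i$ and determines $\tilde v_{h,i}$ for $h<j$. So
\eqref{eq_law} gives
$\langle u_i,\tilde v_{h,i}\rangle=\langle u,\tilde v_{h,i}\rangle$, that is,
$\langle v_{j,i},\tilde v_{h,i}\rangle=0$. As $\sum_i\tilde v_{h,i}=0$, it follows that
$\sum_i\langle\tilde v_{j,i},\tilde v_{h,i}\rangle=0$. Now $A(Y_i^j)$ minus its mean
over $i$ equals
\[
\frac1{5\sigma n\sqrt d}\sum_{h\le j}\tilde v_{h,i}(e_{c_h}-e_{c_{h+1}})^\top .
\]
The cross terms in $K$ therefore vanish. The remaining terms are as stated, because
$\sum_i\|\tilde v_{h,i}\|^2=\frac n2\sum_{i,l}\|v_{h,i}-v_{h,l}\|^2$.

(d) An integer variable $U$ has $H(U)\le C\ln(2+\E|U|)$, by the code of \cite{Elias}
and Jensen's inequality. The entries of $Z^j$ have variance at most $\sigma^2+1$, and
$u_i$ has the law of $u$. So each coordinate of $u$ and of $v_{j,i}$ has second
moment at most $C$. Hence $H(v_{j,i})\le Cd$ and
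$\E|\langle u,\tilde v_{h,i}\rangle|\le Cnd$. Also $H(\Pi_j)\le Cnd$.
\end{proof}

\subsubsection{Every link is strong}
Lemmas~\ref{lem_inf} and \ref{lem_inv}(d) bound the sum of all influences in step $j$
by $Cknd/s^2$. At least $d/2$ indices are unused. So the minimum in item 3 is at most
\begin{align}\label{eq_delta}
\delta:=Ckn/s^2 .
\end{align}
The next lemma shows that the information available at the end of the path does not
build up from step to step.

\begin{lem}\label{lem_fresh}
In every step $j$, $I(u;S_{j-1}\mid R)\le(n+2)\delta$.
\end{lem}
\begin{proof}
We first show that
\begin{align}\label{eq_front}
\Inf_{c_{j+1}^+}(S_j,Z^j)\le(n+1)\delta .
\end{align}
This is trivial for $j=0$. For $j\ge1$, let $W$ be column $c_{j+1}^+$ of $Z^j$. Let
$O$ consist of $S_j^-$ and the other columns of $Z^j$. Then $I(W;O)\le\delta$.

The vector $\omega_j$ vanishes at $c_{j+1}^+$, so $W$ is also a column of $R$. Write
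$G_i=(W,G_i')$. Both $G_i'$ and $u$ are functions of $O$. Given $(W,O)$, the $u_i$
are independent with laws $P_{u\mid W,G_i'}$. Compare their joint law with the product
of the laws $P_{u\mid G_i'}$, which depends only on $O$. This gives
\begin{align*}
I(W;u_1,\dots,u_n\mid O)
&\le\sum_i\E\,\mathrm{KL}(P_{u\mid W,G_i'}\|P_{u\mid G_i'})\\
&=\sum_iI(W;u\mid G_i')\le nI(W;O).
\end{align*}
The chain rule now gives \eqref{eq_front}.

Next put $a=c_j^+$ and $b=c_{j+1}^-$, and let $O'$ consist of the columns of $Z^j$
other than these two. The matrix $R$ contains $O'$, and $(R,u)$ is equivalent to
$Z^j$. As the columns are independent,
\begin{align*}
I(u;S_{j-1}\mid R)&\le I(Z^j_a,Z^j_b;S_{j-1}\mid O')\\
&\le\Inf_a(S_{j-1},Z^j)+\Inf_b(S_{j-1},Z^j).
\end{align*}
The first term is at most $(n+1)\delta$, by \eqref{eq_front} for $j-1$ and the first
claim of Lemma~\ref{lem_inf}. The second is at most $\delta$, by the choice of
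$c_{j+1}$.
\end{proof}

\begin{lem}\label{lem_link}
For each $j\le k$,
\[
\P(g_j<g_0)\le\frac{Cn(n\delta+k\ln(nd))}d+n^2\Big(\frac58\Big)^d .
\]
\end{lem}
\begin{proof}
Call node $i$ \emph{light} if $\pi_i$ has at most $4d$ entries. Each bit belongs to at
most two views, so at least $n/2$ nodes are light. We show that a light node is left
with many choices for $u_i$. Write $S=S_{j-1}$, and let $P(\cdot\mid\cdot)$ denote
conditional probability masses.

Given $R$, the coordinates of $u$ are independent. Each has mass at $l\in\mathbb Z$
proportional to $\exp(-(l-b)^2/\sigma_j^2)$ for some real $b$, where
$\sigma_j^2=\sigma^2+js^2$. The normalizing sum is at least
$\sigma_j\sqrt\pi-1\ge\sigma$. Thus $P(u\mid R)\le\sigma^{-d}$. Consider three
exceptional events.
\begin{itemize}
\item $P(u\mid R,S)>2^dP(u\mid R)$. The logarithm $J$ of the ratio of these two masses
has mean $I(u;S\mid R)$. Also $\E e^{-J}\le1$, so its negative part has mean at most
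$1$. By Lemma~\ref{lem_fresh} and Markov's inequality, the event has probability at
most $((n+2)\delta+1)/(d\ln2)$.
\item Node $i$ is light and $P(\pi_i\mid R,S)<2^{-9d}$. There are at most
$2\cdot4^{4d}$ lists with at most $4d$ entries. So this has probability at most
$2^{1-d}$.
\item $P(\xi_i\mid R,S,\pi_i)<2^{-d}$. By Markov's inequality, this has probability at
most $H(\xi_i)/(d\ln2)$.
\end{itemize}
If node $i$ is light and none of these events occurs, then
\begin{align*}
P(u\mid G_i)&\le\frac{P(u\mid R,S)}{P(\pi_i\mid R,S)\,P(\xi_i\mid R,S,\pi_i)}\\
&\le2^{11d}\sigma^{-d}=8^{-d}.
\end{align*}
Let $\phi_i$ be the mass function of $u$ given $G_i$. Lightness is determined by
$G_i$. So \eqref{eq_law} and Lemma~\ref{lem_inv}(d) give
\[
\P\big(i\text{ light},\ \phi_i(u_i)>8^{-d}\big)\le C(n\delta+k\ln(nd))/d .
\]

The number of $v\in\mathbb Z^d$ with $\|v\|^2\le d$ is at most
$(e\sum_{l\in\mathbb Z}e^{-l^2})^d<5^d$. For $l\ne i$, the vector $u_i$ still has law
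$\phi_i$ given $(G_i,u_l)$. Therefore
\[
\P\big(\phi_i(u_i)\le8^{-d},\ \|u_i-u_l\|^2\le d\big)\le(5/8)^d .
\]
Outside an event of the stated probability, $\|u_i-u_l\|^2>d$ for every light $i$ and
every $l\ne i$. Then
$\sum_{i,l}\|v_{j,i}-v_{j,l}\|^2\ge\frac n2(n-1)d\ge n^2d/4$, which gives $g_j\ge g_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
From \eqref{eq_delta}, $k\le\sqrt\kappa\ln(1/\eps)$ and $\kappa\le\eps^{-1/2}$, we get
\[
kn^2\delta\le\frac{Cn^3k^3\kappa^2}{\eps}
\le\frac{Cn^3\ln^3(1/\eps)}{\eps^{11/4}}\le C\Big(\frac n\eps\Big)^3 .
\]
For large $C_0$, Lemma~\ref{lem_link} then shows that $g_1,\dots,g_k\ge g_0$ with
probability at least $3/4$.

A standard Gaussian $d\times d$ matrix has norm above $3\sqrt d$ with probability at
most $e^{-d/2}$ \cite[Thm.~II.13]{DS}. By Lemma~\ref{lem_inv}(b), with probability at
least $1-4ne^{-d/2}\ge3/4$,
\[
\|A(X_i^j)\|\le1,\qquad\|A(X_i^j)-A(Y_i^j)\|\le s\sqrt k
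\]
for all $i$ and $j\in\{k-1,k\}$. Fix an outcome in both events for which
Lemma~\ref{lem_inv}(a) and (c) hold.

For the inputs $(X_i^{k-1})_i$, the path in Lemma~\ref{lem_inv}(c) does not reach
$c_{k+1}$. So Lemma~\ref{lem_out} gives $\hat z_{c_{k+1}}\le2\sqrt\eps$. For the
inputs $(X_i^k)_i$, Lemmas~\ref{lem_out} and \ref{lem_path} give
$\hat z_{c_{k+1}}>2\sqrt\eps$. The appended indicators therefore differ. Yet both
inputs produce the complete transcript $\Pi_1,\dots,\Pi_k$, by Lemma~\ref{lem_inv}(a)
and the definition of $\Pi_k$. This is a contradiction.

Hence some input needs more than $knd-d\ge knd/2$ bits. Since $d\ge p/3$ and
$k\ge\sqrt{\kappa/\kappa_0}\,\ln(1/\eps)/8$, the theorem follows.
\end{proof}

\subsection{Discussions}
\begin{rem}
Theorem~\ref{thm_low} applies to deterministic sparsification, low-rank compression,
local training and Newton-type methods alike. In its regime, a method sending $b$ bits
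per node per iteration needs $\Omega((p/b)\sqrt\kappa\ln(1/\eps))$ iterations. The
bound also holds for any larger class of costs, such as the nonconvex local costs with
a strongly convex average allowed in \cite{src}.
\end{rem}
\begin{rem}
The proof of Theorem~\ref{thm_up} uses only \eqref{eq_qerr} and \eqref{eq_qbits}. A
uniform quantizer with step $\tau$ and a variable-length code satisfies both. So with
shrinking thresholds and error feedback, both quantizers obey the same bound.
\end{rem}
\begin{rem}
It matters that Algorithm~\ref{alg} quantizes changes. The dynamics of \cite{src}
quantize the states themselves, and the exact convergence stated there can fail. Take
two costs $\frac12(x-b_i)^2$ with $b_1\ne b_2$ in one quantization cell. Then
$x_i=b_i$, with both trackers at zero, is an equilibrium without consensus.
\end{rem}
\begin{rem}
Determinism is essential to our argument, since the adversary chooses inputs after
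seeing the protocol's messages. Randomized methods can use only
$O((n+\sqrt{n\kappa})\ln(1/\eps))$ local gradients \cite{AZ}. So the factor $n$ should
not be expected to survive randomization.
\end{rem}

\section{Examples: Structured and Ad-Hoc Networks}\label{sec_ex}
Say that a graph of diameter $D$ has \emph{quadratic growth} with constant
$\beta\in(0,1]$ if every ball of integer radius $1\le r\le D$ has at least $\beta r^2$
nodes.

\begin{cor}\label{cor_main}
Let $n,p,\kappa,\eps$ be as in Theorem~\ref{thm_low}. On every fixed connected
undirected network,
\[
c_0\le\frac{\mc B}{np\sqrt\kappa\ln(1/\eps)}\le C\ln(2+D).
\]
Under quadratic growth, the right side can be replaced by $C/\beta$.
\end{cor}
\begin{proof}
The first claim combines the two theorems, since
$\ln(\kappa/\eps)\le\frac32\ln(1/\eps)$. For the second, we build a tree with
$\Lambda\le Cn/\beta$.

Let $H$ be the least integer with $2^H>D$, and put $\mc N_H=\{1\}$. For
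$l=H-1,\dots,0$, extend $\mc N_{l+1}$ to a maximal set $\mc N_l$ with pairwise
distances at least $2^l$. Then $\mc N_0$ contains all nodes. We have
$|\mc N_l|\le16n4^{-l}/\beta$. This is trivial for $l\le1$, and otherwise the balls of
radius $2^{l-2}$ around $\mc N_l$ are disjoint.

Start from the root. At stage $l$, attach $\mc N_l$ along a breadth-first forest grown
from the current tree. By maximality of $\mc N_{l+1}$, each attached path has fewer
than $2^{l+1}$ new nodes. So the stage adds at most $32n2^{-l}/\beta$ nodes, and each
has final height $h_i<2^{l+2}$. Thus
$\Lambda\le n+32(n/\beta)\sum_{l\ge0}(l+2)2^{-l}$.
\end{proof}

\subsection{Structured Networks}
Complete graphs and stars have quadratic growth with $\beta=1/4$. This includes the
two-node network of \cite{TL}. In the undirected exponential graph, node $i$ is linked
to $i\pm2^l$ modulo $n$. A ball of radius $r$ has at least $\min(2^r,n)$ nodes, and
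$D\le\lceil\log_2n\rceil$, so $\beta=1/4$ works again. In the regime of
Theorem~\ref{thm_low}, all these networks have
$\mc B=\Theta(np\sqrt\kappa\ln(1/\eps))$.

\subsection{Ad-Hoc Networks}
Tile a square by equal square cells. Suppose every cell contains a node, and nodes in
the same or side-adjacent cells are linked. This covers square grids and geometric
graphs with a sufficient radio range. For $r\le D$, a ball of radius $r$ meets at least
$(\lfloor r/2\rfloor+1)^2$ cells, so $\beta=1/4$ works here too. In the same regime,
these networks need the same order of total bits as a complete graph. Their latency
can, of course, be much larger.

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
For large $\kappa$, high accuracy and high dimension, deterministic distributed
optimization needs $\Omega(np\sqrt\kappa\ln(1/\eps))$ bits, whatever the encoding. A
log-scale quantized proximal method attains this order on fixed undirected networks
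with quadratic growth. On every other fixed connected undirected network it comes
within a logarithm of the diameter.

\subsection{Future Directions}
The main question left open here is whether two nodes with shared randomness also need
$\Omega(p\sqrt\kappa)$ bits. We have not optimized the constants, which are very large,
or the condition $p\ge C_0(n/\eps)^3$. We also leave open a matching upper bound for
switching networks and for nonconvex local costs.

\begin{thebibliography}{99}
\bibitem{src} M.~Doostmohammadian, M.~I. Qureshi, M.~H. Khalesi, H.~R. Rabiee, and
U.~A. Khan, ``Log-scale quantization in distributed first-order methods:
Gradient-based learning from distributed data,'' arXiv:2406.00621, 2024.
\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex
optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{KA} J.~H. Korhonen and D.~Alistarh, ``Towards tight communication lower bounds
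for distributed optimisation,'' in \emph{NeurIPS}, 2021.
\bibitem{Mag} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear
convergence of distributed learning and optimization under limited communication,''
arXiv:1902.11163, 2019.
\bibitem{Xiong} Y.~Xiong, L.~Wu, K.~You, and L.~Xie, ``Quantized distributed gradient
tracking algorithm with linear convergence in directed networks,'' arXiv:2104.03649,
2021.
\bibitem{ANQ} N.~Michelusi, G.~Scutari, and C.-S. Lee, ``Finite-bit quantization for
distributed algorithms with linear convergence,'' arXiv:2107.11304, 2021.
\bibitem{LKH} C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient
methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex
learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal
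algorithms for smooth and strongly convex distributed optimization in networks,'' in
\emph{ICML}, 2017.
\bibitem{HHY} Y.~He, X.~Huang, and K.~Yuan, ``Unbiased compression saves communication in
distributed optimization: When and how much?'' in \emph{NeurIPS}, 2023.
\bibitem{Tyurin} A.~Tyurin, ``Optimality in decentralized optimization under bandwidth
constraints,'' arXiv:2603.20735, 2026.
\bibitem{VWW} S.~Vempala, R.~Wang, and D.~Woodruff, ``The communication complexity of
optimization,'' in \emph{SODA}, 2020.
\bibitem{ZWJ} Y.~Zhang, M.~Wainwright, and M.~Jordan, ``Distributed estimation of
generalized matrix rank: Efficient algorithms and lower bounds,'' in \emph{ICML}, 2015.
\bibitem{Elias} P.~Elias, ``Universal codeword sets and representations of the
integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{LM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two
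nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{SCJ} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with
memory,'' in \emph{NeurIPS}, 2018.
\bibitem{EControl} Y.~Gao, R.~Islamov, and S.~U. Stich, ``EControl: Fast distributed
optimization with compression and error control,'' in \emph{ICLR}, 2024.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer,
2004.
\bibitem{NY} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.
\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing
composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{RM} R.~Raz and P.~McKenzie, ``Separation of the monotone NC hierarchy,''
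\emph{Combinatorica}, vol.~19, 1999.
\bibitem{LoM} B.~Loff and S.~Mukhopadhyay, ``Lifting theorems for equality,'' in
\emph{STACS}, 2019.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press,
2014.
\bibitem{Gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.},
vol.~97, 1975.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and
Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{AZ} Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic
gradient methods,'' in \emph{STOC}, 2017.
\end{thebibliography}
\end{document}
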